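# An Index Theorem for Restless Project Races via Information Relaxation Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm develops several alternatives in parallel and needs only one of them to finish. The alternatives move along independent finite Markov chains, possibly even when unattended, and in each period the firm may accelerate $m$ of them. Acceleration raises the probability of taking a step, by a state-dependent amount, but does not affect where the step leads. The Gittins index solves this problem when $m=1$ and unattended alternatives stand still, and it can perform arbitrarily badly otherwise. We define a new index by racing one alternative against a deterministic rival that is delayed whenever the alternative is accelerated. When acceleration is free, the resulting index policy has expected completion time at most twice the optimum, for all chains, speeds and $m$. The same policy achieves this factor simultaneously for every nondecreasing concave cost of time that vanishes at zero. In the classical case the index is the Gittins index and the policy is optimal. The factor two is tight for every $m$. With state-dependent acceleration costs, a modified policy is within a factor $(3+\sqrt5)/2$ of the optimal expected discounted cost. With a divisible budget, concave returns to effort and no effort costs, the factor two holds again. The guarantees are certified by a penalty that depends jointly on all alternatives and is assembled from single-alternative problems.

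*Subject classifications:* Dynamic programming, information relaxation duality, restless bandits, index policies, stochastic project completion.

## 1 Introduction

Many development efforts are races. A firm tests several compounds or designs, and the effort ends when one of them succeeds. If the firm works on one alternative at a time and the others stand still, the problem has a classical solution: give each alternative its Gittins index and work on the best one. In practice the others often do not stand still. Trials continue in the background, information arrives, and several teams work at once. The problem is then a restless bandit whose arms are coupled both by capacity and by a common stopping time.

Balseiro and Brown (2016) (BB hereafter) introduced a model of this kind, the *stochastic project completion problem*, in a paper that uses information relaxation duality to prove performance guarantees. Their alternatives are Bernoulli walks, their policies are static, and their guarantee concerns a large-horizon scaling. They close by asking whether the method can handle adaptive policies and penalties that depend on the global state.

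In this paper we use such a penalty to prove an index theorem for restless races. Each alternative follows an arbitrary finite Markov chain, independently of the others, with a passive speed and an accelerated speed in every state. The one structural assumption is that acceleration changes how fast an alternative moves and not where it goes. We obtain three results.

(i) *An index policy within a factor two.* Suppose $m$ alternatives can be accelerated in each period at no cost. We assign each state an index that depends only on that alternative and on $m$. Accelerating the $m$ smallest indices gives at most twice the optimal expected completion time. The same holds for the discounted time and for the time truncated at any horizon, with no change to the policy. When $m=1$ and the passive speeds are zero, we recover the Gittins index and its optimality. The factor two is tight. For $m=1$, no index rule can improve on it if it ranks motionless alternatives by their Gittins indices and ahead of alternatives on which acceleration has no effect.

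(ii) *Acceleration costs.* With nonnegative state-dependent costs, an index policy with a cutoff is within a factor $(3+\sqrt5)/2\approx2.618$ of the optimal expected cost. This holds with discounting, and without it if some alternative can always be completed. It covers the cost formulation of the BB model, with no scaling and no upper bound on the acceleration costs.

(iii) *Divisible effort.* Suppose a budget can be split freely at no cost, and each speed is a continuous, nondecreasing, concave function of effort. A market-clearing version of the policy is within a factor two.

The main idea is a change in how an alternative is calibrated. The Gittins index compares an alternative with a fixed retirement cost, which cannot measure the value of progress made while the firm attends to something else. We compare it with a rival that will finish in $K$ periods. The rival keeps moving while the alternative is passive, and each acceleration delays it by $1/m$ of a period. The value of this race is concave in $K$, so it equals $\mathbb E\min\{\theta,K\}$ for a random variable $\theta$, the *virtual completion time*. The expected minimum of the virtual completion times bounds the cost of the index policy from above. It also generates a penalty which shows that no policy costs less than half as much.

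Section 1.1 discusses related work. Section 2 presents the model, the index, the penalty and the main theorem. Sections 3 and 4 treat costs and divisible effort, and Section 5 concludes. Appendix A recalls the duality result we use, and Appendix B contains the proofs.

### 1.1 Literature review

Index theory originates with Gittins and Jones (1974) and, for search, Weitzman (1979). Dumitriu et al. (2003) solve the race among Markov chains when exactly one chain moves at a time. Scully and Terenin (2025) give a recent account. Our bound is modeled on the integral formula of Whittle (1980), which combines the derivatives of single-arm retirement values in a product. Brown and Smith (2013) use that formula as a bound for bandit superprocesses. Representing a single-arm value function by a surrogate random variable is also an existing idea; see Kleinberg et al. (2016) and Chawla et al. (2024). In all of these papers unattended arms are frozen. Our contributions are the moving rival, the index it induces, and the proof that the formula bounds the cost of that index policy when arms move simultaneously.

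Restless bandits were introduced by Whittle (1988) and are PSPACE-hard (Papadimitriou and Tsitsiklis, 1999). Whittle's index need not exist, and its standard guarantees are asymptotic in the number of arms (Weber and Weiss, 1990). Guha et al. (2010) obtain constant-factor index policies for structured classes with long-run average rewards. Dynamics in which the passive chain is a slower copy of the active chain are known as *dual-speed* dynamics. Glazebrook et al. (2002) establish indexability and suboptimality bounds for such bandits with additive discounted rewards. These objectives are sums over arms, whereas ours is the time of the first completion. We are not aware of an earlier constant-factor guarantee for races with passive progress.

Information relaxation duality is due to Brown et al. (2010) and Rogers (2007). Generating a penalty from a function that satisfies the Bellman inequalities is standard; see Brown and Haugh (2017). The work here lies in finding a function that also bounds the cost of a policy.

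## 2 Stochastic project completion with Markov alternatives

There are $n$ alternatives. Alternative $i$ has a finite state space $\mathcal X_i$ containing a completed state $*$, and a transition matrix $P_i$. Each state $x\ne *$ has step probabilities
$$0\le q_i(x)\le p_i(x)\le1,\qquad p_i(x)>0 .$$
In period $t=0,1,\dots$ the firm observes the state $\boldsymbol X_t$ and accelerates a set $S_t$ of at most $m$ alternatives, where $1\le m\le n$. An alternative in state $x$ takes a step with probability $p_i(x)$ if accelerated and $q_i(x)$ otherwise. A step leads to a state drawn from $P_i(x,\cdot)$. Given the state and the action, the alternatives move independently.

The project ends at the first time $\tau$ at which some alternative is in state $*$. For a non-anticipative policy $\pi$ we write $J^\pi=\mathbb E\tau^\pi$, and we let $J^*=\inf_\pi J^\pi$. The initial state is $\boldsymbol x_0$.

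The chains may have setbacks and dead ends. They may also have stages that require attention ($q_i(x)=0$) and stages that cannot be hurried ($q_i(x)=p_i(x)$). The BB dynamics are the case in which $m=1$, the speeds do not depend on the state, and each step reduces a counter by one.

We call an instance *proper* if some alternative, when accelerated in every period, completes in finite expected time from each of its states. A *clock* is an alternative with $q_i=p_i$ in all states. Adding a clock that completes after exactly $T$ periods replaces $\tau$ by $\min\{\tau,T\}$. Adding one that completes with probability $1-\delta>0$ in each period introduces the discount factor $\delta$. Either clock makes the instance proper.

### 2.1 An index policy

Consider an alternative that is accelerated in every period until it completes or is stopped. Its *Gittins index* is the infimum of $\mathbb E\sigma/\mathbb P\{X_\sigma=*\}$ over stopping times $\sigma\ge1$. Smaller values are better.

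Ranking by this index can be very poor, even for $m=1$. Let one alternative require $L^2$ accelerated periods. Let each of $L^2$ others require one accelerated period, then run by itself for $L$ periods that cannot be hurried, and then succeed with probability $1/L$ or fail permanently. The latter have Gittins index $L(L+1)$, so the Gittins rule works on the first alternative and takes $L^2$ periods. Launching one of the others in each period, with the first as a fallback, takes $O(L)$ periods in expectation.

To account for passive progress, we race a single alternative against a rival that is $K$ periods from finishing. A passive period reduces $K$ by $1$, and an accelerated period reduces it by $1-1/m$. Let $\mathbb E_x^0$ and $\mathbb E_x^1$ denote expectation over the next state $X'$ without and with acceleration. The least expected time until one of the two finishes satisfies $v_i(*,K)=\min\{K,0\}$ and, for $x\ne *$,
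$$v_i(x,K)=1+\min\Big\{\mathbb E^0_x\,v_i(X',K-1),\ \ \mathbb E^1_x\,v_i\big(X',K-1+\tfrac1m\big)\Big\}. \tag{1}$$
Here $K$ is real, and a negative argument refunds the unused part of the last period. Formally, $v_i$ is the limit of value iteration for (1) started from $\min\{K,0\}$.

**Proposition 2.1.** *For every alternative $i$ and state $x\neq *$:*

(i) ***Virtual completion time.*** *There is a random variable $\theta_i(x)\in[0,\infty]$ such that $v_i(x,K)=\mathbb E\min\{\theta_i(x),K\}$ for all $K$. We set $\theta_i(*)=0$.*

(ii) ***Monotonicity.*** *If $Y$ is drawn from $P_i(x,\cdot)$, then $\theta_i(Y)$ is stochastically no larger than $\theta_i(x)$.*

(iii) ***Indexability.*** *Let $\nu_i(x)\in(0,\infty]$ be the supremum of the values $K$ at which the passive action attains the minimum in (1). The passive action is optimal for all $K\le\nu_i(x)$, and acceleration is optimal for all $K\ge\nu_i(x)$.*

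Thus $\nu_i(x)$ measures how distant the rival must be before acceleration is worthwhile. The *index policy* accelerates the $m$ alternatives with the smallest current indices, breaking ties arbitrarily. We denote its completion time by $\tau^{\rm I}$ and its expected cost by $J^{\rm I}$.

### 2.2 Perfect information bound

Suppose the firm learns in advance the outcome of every action in every period. Its expected cost $J^{\rm P}$ is a lower bound on $J^*$, but it is not within any constant factor of $J^*$. Let $m=1$, and let every alternative be one step from completion, with $q_i=0$ and $p_i=\epsilon$. Then $J^*=1/\epsilon$. The informed firm finishes in the first period in which some alternative would respond to acceleration, so $J^{\rm P}=1/(1-(1-\epsilon)^n)$. This tends to $1$ as $n$ grows.

### 2.3 Penalized perfect information bound

Take the virtual completion times to be independent, and define
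$$\Theta(\boldsymbol x)=\min_i\theta_i(x_i),\qquad \Psi(\boldsymbol x)=\mathbb E\,\Theta(\boldsymbol x)=\int_0^\infty\prod_{i=1}^n\frac{\partial v_i}{\partial K}(x_i,K)\,dK. \tag{2}$$
The function $\Psi$ vanishes at completed states, and it is finite on proper instances. We use the penalty
$$z=\frac12\sum_{t<\tau}\Big(\mathbb E[\Psi(\boldsymbol X_{t+1})\mid \boldsymbol X_t,S_t]-\Psi(\boldsymbol X_{t+1})\Big).$$
It charges the informed firm for favorable transitions. The charge for a transition of one alternative depends on the states of all the others, because that transition matters only if the others would not finish first. Let $J_z^{\rm P}$ be the expected optimal cost with perfect information and this penalty.

**Proposition 2.2.** *On every proper instance, $J^*\ge J_z^{\rm P}\ge\frac12\Psi(\boldsymbol x_0)$.*

### 2.4 Performance analysis

Call an alternative *frozen* if $q_i=0$ in every uncompleted state that it can reach, including its current one. For $m=1$, we say that an index rule *extends the Gittins rule* if it ranks frozen alternatives by their Gittins indices and ranks them ahead of alternatives whose current state has $q_i(x)=p_i(x)$.

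**Theorem 2.3.** *In the model of this section, where acceleration is free, the index policy satisfies:*

(i) ***Performance guarantee.*** *For every non-anticipative policy $\pi$ and every integer $T\ge1$,*
$$\mathbb E\min\{\tau^{\rm I},T\}\ \le\ \mathbb E\min\{\Theta(\boldsymbol x_0),T\}\ \le\ 2\,\mathbb E\min\{\tau^\pi,T\}. \tag{3}$$
*Hence $\mathbb Ef(\tau^{\rm I})\le2\,\mathbb Ef(\tau^\pi)$ for every nondecreasing concave $f$ with $f(0)=0$, and*
$$J^*\le J^{\rm I}\le\Psi(\boldsymbol x_0)\le 2J^*.$$

(ii) ***The classical case.*** *If $m=1$ and the instance is proper, then*
$$J^{\rm I}\le\Psi(\boldsymbol x_0)\le\Big(1+\sum_{i=1}^n\max_{x\ne *}\frac{q_i(x)}{p_i(x)}\Big)J^*.$$
*For $m=1$, the index of a frozen alternative is its Gittins index.*

(iii) ***Tightness.*** *For every $m$ and $\epsilon>0$ there is a proper instance with $J^{\rm I}\ge(2-\epsilon)J^*$. For $m=1$, every index rule that extends the Gittins rule has the same cost on this instance.*

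When all passive speeds are zero, part (ii) gives $J^{\rm I}=\Psi(\boldsymbol x_0)=J^*$, which is the classical index theorem for races.

The main step is to show that the index policy reduces $\Psi$ by at least one per period in expectation. Choose a level $\nu$ that separates the indices of the accelerated alternatives from the rest. Each alternative then takes the action that is optimal against a rival at distance $\nu$. Roughly, passive progress supplies the required decrease on the event $\Theta<\nu$. On the complementary event, each of the $m$ accelerated alternatives supplies $1/m$. An arbitrary policy can collect at most one unit from the passage of time and one from acceleration, and this gives the factor two.

For the BB dynamics without costs or discounting, the loss is also bounded by a constant that does not depend on the distance to completion.

**Proposition 2.4.** *Let $m=1$. Suppose alternative $i$ needs $x_{0,i}$ steps and has constant step probabilities $q_i<p_i$. Let $\underline p=\min_ip_i$ and $\zeta=\min_i(1-q_i/p_i)$. Then*
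$$J^*\le J^{\rm I}\le\min_i\frac{x_{0,i}}{p_i}\le J^*+\frac{\ln n}{4\zeta\underline p^{\,2}} .$$

### 2.5 Computation and scope

Evaluating $v_i(x,K)$ is a shortest path problem for one alternative, with $O(m(K+1)|\mathcal X_i|)$ states. By Proposition 2.1(iii), its solution tells us whether $\nu_i(x)\ge K$, so a finite index can be located by bisection. The effort grows with $K$, and we do not claim that it is polynomial in the binary length of the input.

Interpolating each $v_i$ on a grid of mesh $\epsilon/n$ changes the middle term of (3) by at most $\epsilon$, by identity (9) below. That term can therefore be computed to accuracy $\epsilon$ in time polynomial in the input size, $T$ and $1/\epsilon$.

No such result is possible for general restless dynamics unless $\mathrm P=\mathrm{NP}$. Take a graph with $n$ vertices, $E$ edges and independence number $\alpha$, and let $m=1$. Divide time into cycles with one period for each edge and one final period. Alternative $i$ completes at the end of a cycle with probability $1/n$, provided it was accelerated during that cycle in the period of every edge incident to $i$. The sets of alternatives that can qualify in a cycle are the independent sets. For $T=n(E+1)$, the optimal value of $\mathbb E\min\{\tau,T\}$ is therefore
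$$(E+1)\sum_{j=0}^{n-1}(1-1/n)^{\alpha j},$$
which is within a constant factor of $T/\alpha$. Approximating $\alpha$ within $n^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ (Zuckerman, 2007).

## 3 Acceleration costs

Now let a period cost $1+\sum_{i\in S_t}c_i(X_{t,i})$, where $c_i\ge0$, and let $J^\pi$ be the expected total cost. With a discounting clock, and after dividing by the positive baseline cost, this includes the cost formulation in equation (10) of BB. Our guarantee concerns this cost and not the net reward $R-J$.

Static policies are inadequate here even asymptotically, and Proposition 4.2 in the January 2016 version of BB does not hold as stated. In their notation, take $n=1$, $r=1$, $c_0=0$, $c_1=2/5$, $p_1=1$, $q_1=1/2$ and $x_0=\lceil\ln2/(1-\delta)\rceil$. Their condition (11) holds for $\delta\ge4/5$. As $\delta\to1$, the normalized reward $(1-\delta)V$ tends to $1/4$ if the firm never accelerates and to $3/10$ if it always does. If it starts accelerating when $\lceil\ln(7/4)/(1-\delta)\rceil$ steps remain, the limit is $(7/8)^2(2/5)=49/160>3/10$.

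### 3.1 An index policy with a cutoff

We generalize (1) to allow a delay $\lambda\in(0,1/m]$ and a charge $b_i(x)\ge0$:
$$v_i(x,K)=1+\min\Big\{\mathbb E^0_x\,v_i(X',K-1),\ \ b_i(x)+\mathbb E^1_x\,v_i(X',K-1+\lambda)\Big\}. \tag{4}$$
Proposition 2.1 holds for (4), and we define $\theta_i$, $\nu_i$ and $\Psi$ as before. In a given state, label the alternatives so that $\nu_1\le\dots\le\nu_n$, and set
$$\rho_j=\prod_{i<j}\mathbb P\{\theta_i>\nu_j\}\prod_{i\ge j}\mathbb P\{\theta_i\ge\nu_j\}. \tag{5}$$
We put $\nu_{n+1}=\infty$, and $\rho_j=0$ whenever $\nu_j=\infty$. Apart from the treatment of ties, $\rho_j$ is the probability that the virtual race lasts long enough for alternative $j$ to be worth accelerating.

Let $\phi=(1+\sqrt5)/2$, $\lambda=1/(\phi m)$ and $b_i=\phi c_i$. The *cutoff policy* selects alternatives $1,2,\dots$ for acceleration. It stops when it has selected $m$ of them or when the next one has $\rho_j<\phi^{-2}$. We denote its expected cost by $J^{\rm C}$.

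### 3.2 Performance analysis

**Theorem 3.1.** *On every proper instance with nonnegative acceleration costs, and in particular on every discounted instance,*
$$J^*\le J^{\rm C}\le\phi\,\Psi(\boldsymbol x_0)\le\frac{3+\sqrt5}{2}\,J^*.$$

The last inequality comes from the penalty generated by $\Psi/\phi$. We do not know whether the constant is tight.

## 4 Divisible effort

We return to minimizing completion time without costs. The firm now chooses efforts $e_i\ge0$ with $\sum_ie_i\le1$ in each period. Alternative $i$ takes a step with probability $s_i(x,e_i)\in[0,1]$, where $s_i(x,\cdot)$ is continuous, nondecreasing and concave on $[0,1]$. Steps are still drawn from $P_i$.

### 4.1 A market-clearing policy

Let $\mathbb E_x^e$ denote expectation under effort $e$. We calibrate with the same boundary values as before and with
$$v_i(x,K)=1+\min_{0\le e\le1}\big\{e+\mathbb E^e_x\,v_i(X',K-1)\big\}. \tag{6}$$
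Let $A_i(K)$ be the set of minimizers at the current state of alternative $i$. This is its demand for effort against a rival at distance $K$.

The *market-clearing policy* chooses a level $\nu$ and efforts $e_i\in A_i(\nu)$ with $\sum_ie_i=1$. If no such level exists, it uses $e_i=\sup_K\min A_i(K)$.

### 4.2 Performance analysis

**Theorem 4.1.** *Under the assumptions of this section, the market-clearing policy is feasible. Its completion time $\tau^{\rm M}$ satisfies $\mathbb Ef(\tau^{\rm M})\le2\,\mathbb Ef(\tau^\pi)$ for every non-anticipative policy $\pi$ and every nondecreasing concave $f$ with $f(0)=0$.*

## 5 Conclusion

For races in which effort is free and controls only speed, the index theorem survives passive progress and parallel work at the price of a factor two. The single-alternative problem (1) determines the policy, the estimate (2) of the optimal cost, and the penalty that certifies both.

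Several questions remain. Theorem 2.3(iii) limits extensions of the Gittins rule, but other tractable policies may have a better worst-case ratio. We do not know the best constant with acceleration costs. It would also be useful to treat projects that need several alternatives to finish. Our comparison of virtual completion times relies on the concavity of the minimum, and higher order statistics are not concave.

## A Review of Information Relaxation Duality

A sample path specifies, for each period and alternative, a uniform random variable that decides whether a step occurs, and a destination for a step from each state. Let $C(\boldsymbol x,a)\ge1$ be the cost of a period under action $a$. The following is a standard form of weak duality (Brown et al., 2010; Brown and Haugh, 2017).

**Lemma A.1.** *Let $W$ be bounded, with $W\le0$ at completed states. Suppose that $W(\boldsymbol x)\le C(\boldsymbol x,a)+\mathbb E[W(\boldsymbol X')\mid\boldsymbol x,a]$ at all other states and for all feasible $a$. Let*
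$$z=\sum_{t<\tau}\big(\mathbb E[W(\boldsymbol X_{t+1})\mid\boldsymbol X_t,a_t]-W(\boldsymbol X_{t+1})\big),$$
*and let $J_z^{\rm P}$ be the expected pathwise infimum of cost plus $z$ over action sequences that complete the project. Then $J^*\ge J_z^{\rm P}\ge W(\boldsymbol x_0)$.*

*Proof.* Along any such sequence, cost plus penalty is at least $\sum_{t<\tau}(W(\boldsymbol X_t)-W(\boldsymbol X_{t+1}))\ge W(\boldsymbol x_0)$. A non-anticipative policy with finite cost has $\mathbb E\tau<\infty$. Under that policy $z$ is a stopped martingale with bounded increments, so $\mathbb Ez=0$. □

## B Proofs

In Sections B.1 and B.2 we work with the general recursion (4). Recursion (1) is the case $\lambda=1/m$ and $b_i=0$.

### B.1 Proof of Proposition 2.1

We drop the subscript $i$.

**Step 1 (representation).** Let $\mathcal C$ be the set of nondecreasing concave functions $u$ on $\mathbb R$ with $u(K)=K$ for $K\le0$. These are exactly the functions $\mathbb E\min\{\theta,K\}$ with $\theta\in[0,\infty]$. The right derivative is $\mathbb P\{\theta>K\}$ and the left derivative is $\mathbb P\{\theta\ge K\}$.

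The right-hand side of (4) preserves $\mathcal C$. Indeed, it is a minimum of nondecreasing concave functions, and for $K\le0$ the passive term equals $K$ while the active term is at least $K$. Value iteration starts at the least element of $\mathcal C$, so the iterates increase, and they are bounded by $K$. Their limit lies in $\mathcal C$ and solves (4). This proves (i).

By induction, every iterate is also at most the expected sum of $1+b$ until completion under constant acceleration. Hence $\mathbb E\theta(x)$ is at most that quantity, and $\Psi$ is finite on proper instances.

**Step 2 (monotonicity).** Fix $x\ne*$. Let $\eta^a$ have the law of $1+\theta(X')$ under action $a\in\{0,1\}$, and put $h^a(K)=\mathbb E\min\{\eta^a,K\}$. Then (4) reads
$$v(x,K)=\min\{h^0(K),\ b(x)+h^1(K+\lambda)\}. \tag{7}$$
Let $G(K)=\mathbb P\{\theta(x)>K\}$ and $\tilde G(K)=\mathbb P\{\theta(Y)>K\}$, with $Y$ drawn from $P(x,\cdot)$. With $s_0=q(x)$ and $s_1=p(x)$,
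$$\mathbb P\{\eta^a>K\}=(1-s_a)\,G(K-1)+s_a\,\tilde G(K-1). \tag{8}$$

We prove $G(K)\ge\tilde G(K)$ by induction on $\lfloor K\rfloor$. Both sides equal $1$ for $K<0$. Taking right derivatives in (7) shows that $G(K)$ equals either $\mathbb P\{\eta^0>K\}$ or $\mathbb P\{\eta^1>K+\lambda\}$.

- In the first case, (8) and the induction hypothesis give $G(K)\ge\tilde G(K-1)\ge\tilde G(K)$.
- In the second case, (8) and $\lambda\le1$ give $G(K)\ge(1-s_1)G(K)+s_1\tilde G(K)$. Since $s_1>0$, the claim follows.

This proves (ii).

**Step 3 (indexability).** By (ii) and (8),
$$\mathbb P\{\eta^1>K\}\le\mathbb P\{\eta^0>K\}\le G(K-1).$$
The Lipschitz function $\Delta(K)=h^0(K)-h^1(K+\lambda)-b(x)$ therefore has a nonnegative right derivative, so it is nondecreasing. Also $\Delta(0)=-\lambda-b(x)<0$. Since $\nu(x)=\sup\{K:\Delta(K)\le0\}$, part (iii) follows. □

We record three consequences of these steps, writing $\theta=\theta(x)$.

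- **(F1)** For either action and all $K$, $\mathbb P\{\eta^a>K+1\}\le\mathbb P\{\theta>K\}$.
- **(F2)** For $K\le\nu(x)$, we have $v(x,K)=h^0(K)$. Taking left derivatives gives $\mathbb P\{\theta\ge K\}=\mathbb P\{\eta^0\ge K\}$.
- **(F3)** For all $K$, we have $v(x,K)\ge h^1(K)$. For $K\ge\nu(x)$,
$$v(x,K)-h^1(K)=b(x)+\int_0^\lambda\mathbb P\{\eta^1>K+u\}\,du,\qquad \mathbb P\{\theta>K\}=\mathbb P\{\eta^1>K+\lambda\}.$$

If $q(x)=p(x)$, then $h^0=h^1$, so $\Delta\le0$ and $\nu(x)=\infty$.

### B.2 Auxiliary results

Let $\theta_1,\dots,\theta_n,\eta_1,\dots,\eta_n$ be independent with values in $[0,\infty]$. Put $\Theta=\min_i\theta_i$ and $H=\min_i\eta_i$. For finite $K\ge0$ define
$$D_j(u)=\mathbb E\min\{\theta_j,u\}-\mathbb E\min\{\eta_j,u\},\qquad M_j=\min\{\eta_1,\dots,\eta_{j-1},\theta_{j+1},\dots,\theta_n,K\}.$$
Replacing $\theta_j$ by $\eta_j$ one coordinate at a time, and conditioning on the other coordinates, gives
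$$\mathbb E\min\{\Theta,K\}-\mathbb E\min\{H,K\}=\sum_{j=1}^n\mathbb E\,D_j(M_j). \tag{9}$$

We apply this at an uncompleted state $\boldsymbol x$ and a given action. Let $\theta_i$ have the law of $\theta_i(x_i)$, and let $\eta_i$ have the law of $1+\theta_i(X_i')$. Because the alternatives move independently,
$$\mathbb E\Theta=\Psi(\boldsymbol x),\qquad \mathbb EH=1+\mathbb E\Psi(\boldsymbol X').$$

**Lemma B.1.** *Consider a proper instance at an uncompleted state, and write $b_i=b_i(x_i)$.*

(a) *If the set $S$ is accelerated, then*
$$\Psi(\boldsymbol x)-\mathbb E\Psi(\boldsymbol X')\le1+\sum_{i\in S}(\lambda+b_i).$$

(b) *If $\nu_1\le\dots\le\nu_n$ and the set $\{1,\dots,k\}$ is accelerated, where $0\le k\le m$, then*
$$\Psi(\boldsymbol x)-\mathbb E\Psi(\boldsymbol X')\ge1-(1-k\lambda)\rho_{k+1}+\sum_{j\le k}b_j\rho_j .$$

*Proof.* (a) By (7), $D_j\le0$ for $j\notin S$. Since $h^1$ is $1$-Lipschitz, (7) also gives $D_j\le\lambda+b_j$ for $j\in S$. Apply (9) and let $K\to\infty$.

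(b) Put $\nu=\nu_{k+1}$, and suppose first that $\nu<\infty$. Let
$$R_i(u)=\mathbb P\{\eta_i>\nu+u\},\qquad R(u)=\prod_iR_i(u)=\mathbb P\{H>\nu+u\}.$$

**Step 1.** By (F1) and independence, $\mathbb P\{H>K+1\}\le\mathbb P\{\Theta>K\}$. Splitting the tail integral for $\mathbb EH$ at $\nu$ and $\nu+1$ gives
$$\mathbb EH\le\mathbb E\min\{H,\nu\}+\int_0^1R(u)\,du+\mathbb E(\Theta-\nu)^+ .$$
Combining this with (9) at $K=\nu$, we obtain
$$\mathbb E\Theta-\mathbb EH\ \ge\ \sum_j\mathbb E\,D_j(M_j)-\int_0^1R(u)\,du. \tag{10}$$

**Step 2.** For $j>k$ we have $M_j\le\nu\le\nu_j$, so $D_j(M_j)=0$ by (F2). For $j\le k$ we have $\nu_j\le\nu$, and (F3) gives
$$\mathbb E\,D_j(M_j)\ \ge\ b_j\,\mathbb P\{M_j\ge\nu_j\}+\mathbb P\{M_j=\nu\}\int_0^\lambda R_j(u)\,du. \tag{11}$$
For $i<j$, (F3) gives $\mathbb P\{\eta_i\ge\nu_j\}\ge\mathbb P\{\eta_i>\nu_j+\lambda\}=\mathbb P\{\theta_i>\nu_j\}$. Hence $\mathbb P\{M_j\ge\nu_j\}\ge\rho_j$.

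**Step 3.** For $j\le k$, the probability $\mathbb P\{M_j=\nu\}$ is a product over $i\ne j$. Its factors satisfy:

- $\mathbb P\{\eta_i\ge\nu\}\ge R_i(0)$ for $i<j$;
- $\mathbb P\{\theta_i\ge\nu\}\ge\mathbb P\{\theta_i>\nu\}=R_i(\lambda)$ for $j<i\le k$, by (F3);
- $\mathbb P\{\theta_i\ge\nu\}=\mathbb P\{\eta_i\ge\nu\}\ge R_i(0)$ for $i>k$, by (F2).

The second case occurs only when $k-j\ge1$. Each $R_i$ is nonincreasing, so every factor is at least $R_i((k-j)\lambda)$. It follows that
$$\mathbb P\{M_j=\nu\}\int_0^\lambda R_j(u)\,du\ \ge\ \int_{(k-j)\lambda}^{(k-j+1)\lambda}R(u)\,du .$$
As $j$ runs from $1$ to $k$, these intervals partition $[0,k\lambda]$, and $k\lambda\le1$. Thus (10) and (11) give
$$\mathbb E\Theta-\mathbb EH\ \ge\ \sum_{j\le k}b_j\rho_j-\int_{k\lambda}^1R(u)\,du .$$

**Step 4.** Let $u\ge k\lambda$. For $i\le k$ we have $R_i(u)\le R_i(\lambda)=\mathbb P\{\theta_i>\nu\}$. For $i>k$ we have $R_i(u)\le\mathbb P\{\theta_i\ge\nu\}$. Hence $R(u)\le\rho_{k+1}$, which proves (b) for finite $\nu$.

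If $\nu=\infty$, then $\rho_{k+1}=0$, and $D_j\ge0$ everywhere for every $j$ by (F2) and (F3). Apply (9) with a finite $K$ that exceeds all the finite indices. The argument of Step 2 shows that its right-hand side is at least $\sum_{j\le k}b_j\rho_j$. Letting $K\to\infty$ completes the proof. □

### B.3 Proof of Proposition 2.2

With $\lambda=1/m$ and $b_i=0$, Lemma B.1(a) gives $\Psi(\boldsymbol x)-\mathbb E\Psi(\boldsymbol X')\le2$ for every feasible action. Apply Lemma A.1 with $W=\Psi/2$. □

### B.4 Proof of Theorem 2.3

**Part (i).** Add a clock that completes after exactly $T$ periods. By induction on the number $\ell$ of periods remaining, its value in (1) is $\min\{\ell,K\}$. Its initial virtual completion time is therefore $T$. Its index is infinite and we rank it last, so the index policy is unchanged. The enlarged instance is proper, its completion time is $\min\{\tau,T\}$, and its initial value of $\Psi$ is $\mathbb E\min\{\Theta(\boldsymbol x_0),T\}$.

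By Lemma B.1(b) with $k=m$ and $\lambda=1/m$, the index policy reduces $\Psi$ by at least $1$ in conditional expectation in each period before completion. Summing over periods and using $\Psi\ge0$ gives the first inequality in (3). Proposition 2.2 gives the second.

Letting $T\to\infty$ yields $J^{\rm I}\le\Psi(\boldsymbol x_0)\le2J^*$. On the nonnegative integers, a nondecreasing concave $f$ with $f(0)=0$ is a nonnegative combination of the function $t$ and the functions $\min\{t,T\}$. This gives the claim for $f$.

**Part (ii).** Let $g_i(x,K)=v_i(x,K)-\sum_yP_i(x,y)v_i(y,K)$. For $m=1$, the active term of (1) gives $v_i\le1+v_i-p_ig_i$. Hence $g_i(x,K)\le1/p_i(x)$.

Apply (9) with $\theta_i(X_i')$ in place of $\eta_i$. If alternative $i$ steps with probability $s_i$, then $D_i(u)=s_ig_i(x_i,u)\le s_i/p_i(x_i)$. Letting $K\to\infty$, we find that every feasible action satisfies
$$\Psi(\boldsymbol x)-\mathbb E\Psi(\boldsymbol X')\le1+\sum_i\max_{x\ne*}\frac{q_i(x)}{p_i(x)}.$$
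Lemma A.1 gives the stated inequality.

Next suppose $q_i(x)=0$, with $m$ arbitrary. The passive term in (1) is $1+v_i(x,K-1)\le K$. If it attains the minimum, then $v_i(x,\cdot)$ has slope one on $[K-1,K]$, and concavity forces $v_i(x,K)=K$. Conversely, if $v_i(x,K)=K$, the passive term attains the minimum. Therefore
$$v_i(x,K)=\min\Big\{K,\ 1+\mathbb E_x^1v_i\big(X',K-1+\tfrac1m\big)\Big\},\qquad \nu_i(x)=\sup\{K:v_i(x,K)=K\}. \tag{12}$$

For $m=1$, $K\ge0$ and a frozen alternative, (12) is the Bellman equation for optimal stopping with unit cost per period and retirement cost $K$. That equation has a unique solution. Its value is $K$ exactly when $\mathbb E\sigma\ge K\,\mathbb P\{X_\sigma=*\}$ for every stopping time $\sigma$. So $\nu_i(x)$ is the Gittins index.

**Part (iii).** Fix an integer $L$. The instance contains $m$ copies of each of the following alternatives.

- Type $B$ needs $L$ steps, each with $q=0$ and $p=1$.
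- Type $A_j$, for $j=0,\dots,L-1$, first takes $j$ steps with $q=p=1$. It is then *ready*, with $q=0$ and $p=1$. Its next step completes it with probability $\sigma_j=1/(1+m(L-j))$. Otherwise that step leads to an absorbing dead state with $q=0$.

The instance is proper because of type $B$. By (12), a type $B$ alternative with $\ell$ steps left has value $\min\{K,\ell\}$ and index $\ell$. A dead state has value $K$, so a ready $A_j$ has index
$$1+\frac{1-\sigma_j}{m\sigma_j}=L-j+1 .$$
Before it is ready, its index is infinite.

In period $t$, the type $B$ alternatives have index $L-t$ if they have been accelerated throughout. Every ready alternative has $j\le t$ and hence a larger index. So the index policy always accelerates type $B$, and $J^{\rm I}=L$. For $m=1$, the type $B$ and ready alternatives are frozen, and the others have $q=p$ in their current states. Any rule that extends the Gittins rule therefore makes the same choices.

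Now consider the policy that accelerates the copies of $A_t$ in period $t$ for $t<L$, and then works on type $B$. We have
$$(1-\sigma_j)^m=\Big(1+\frac1{m(L-j)}\Big)^{-m}\le\frac{L-j}{L-j+1}.$$
Multiplying these bounds gives $\mathbb P\{\tau>t\}\le(L+1-t)/(L+1)$ for $t\le L$. Hence
$$J^*\le\sum_{t=0}^{L-1}\frac{L+1-t}{L+1}+\frac{L}{L+1}\le\frac L2+2 .$$
Taking $L$ large proves the claim. □

### B.5 Proof of Proposition 2.4

By Theorem 2.3(i) and Step 1 of Section B.1,
$$J^{\rm I}\le\Psi(\boldsymbol x_0)\le\min_i\mathbb E\theta_i(x_{0,i})\le\min_i x_{0,i}/p_i .$$

For the remaining inequality, let $y_i=x_i/p_i$, $\mu=4\zeta\underline p^{\,2}$ and
$$W(\boldsymbol x)=-\frac1\mu\ln\sum_ie^{-\mu y_i}.$$
Then $\min_iy_i-(\ln n)/\mu\le W(\boldsymbol x)\le\min_iy_i$. In particular, $W\le0$ at completed states.

Suppose alternative $a$ is accelerated, and let $d_i\in\{0,1\}$ indicate a step of alternative $i$. For $i\ne a$, Hoeffding's lemma gives
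$$\mathbb E\exp\Big(\mu\Big(\frac{d_i}{p_i}-\frac{d_a}{p_a}\Big)\Big)\le\exp\Big(-\mu\zeta+\frac{\mu^2}{4\underline p^{\,2}}\Big)=1 .$$
Write
$$W(\boldsymbol x)=y_a-\frac1\mu\ln\Big(1+\sum_{i\ne a}e^{-\mu(y_i-y_a)}\Big).$$
The term $y_a$ decreases by $1$ in expectation. By the previous bound and Jensen's inequality, the logarithm does not increase in expectation. Hence $\mathbb EW(\boldsymbol X')\ge W(\boldsymbol x)-1$. The same holds when nothing is accelerated, because $W$ is increasing in each coordinate. Lemma A.1 gives $J^*\ge W(\boldsymbol x_0)$. □

### B.6 Proof of Theorem 3.1

We use the identities $1+\phi^{-1}=\phi$ and $1-\phi^{-1}=\phi^{-2}$. By Lemma B.1(a), every feasible set $S$ satisfies
$$\Psi(\boldsymbol x)-\mathbb E\Psi(\boldsymbol X')\le1+\phi^{-1}+\phi\sum_{i\in S}c_i(x_i)=\phi\Big(1+\sum_{i\in S}c_i(x_i)\Big).$$
Lemma A.1 with $W=\Psi/\phi$ gives $\Psi(\boldsymbol x_0)\le\phi J^*$.

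Suppose the cutoff policy accelerates $\{1,\dots,k\}$. Then $\rho_j\ge\phi^{-2}$ for $j\le k$. Moreover, either $k=m$ and $1-k\lambda=\phi^{-2}$, or $\rho_{k+1}<\phi^{-2}$. In both cases $(1-k\lambda)\rho_{k+1}\le\phi^{-2}$. By Lemma B.1(b),
$$\Psi(\boldsymbol x)-\mathbb E\Psi(\boldsymbol X')\ge1-\phi^{-2}+\phi^{-1}\sum_{j\le k}c_j(x_j)=\phi^{-1}\Big(1+\sum_{j\le k}c_j(x_j)\Big).$$
Summing over periods gives $J^{\rm C}\le\phi\Psi(\boldsymbol x_0)$. Finally, $\phi^2=(3+\sqrt5)/2$. □

### B.7 Proof of Theorem 4.1

**Step 1 (one alternative).** As in Section B.1, value iteration for (6) preserves $\mathcal C$ and defines virtual completion times. Fix an alternative and a state $x\ne*$. Let
$$g(K)=v(x,K)-\sum_yP(x,y)v(y,K),\qquad \Lambda(w)=\max_{0\le e\le1}\{s(x,e)\,w-e\}.$$
Then (6) reads
$$v(x,K)=1+v(x,K-1)-\Lambda(g(K-1)).$$
The function $\Lambda$ is convex, with one-sided slopes in $[0,1]$. Taking right derivatives, in the notation of Section B.1, gives
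$$G(K)=(1-\sigma)G(K-1)+\sigma\tilde G(K-1)$$
for some $\sigma\in[0,1]$ that depends on $K$. Induction on $\lfloor K\rfloor$ gives $G\ge\tilde G$. Thus $g$ is nonnegative and nondecreasing, and (F1) holds for every effort.

**Step 2 (feasibility).** The set $A(K)$ consists of the maximizers of the concave function $e\mapsto s(x,e)g(K-1)-e$. It is a nonempty closed interval, it has a closed graph in $K$, and it equals $\{0\}$ for $K\le1$. Because $g$ and $s(x,\cdot)$ are nondecreasing, the gain from raising effort is nondecreasing in $K$. Consequently,
$$e\in A(\nu)\ \text{ and }\ K\le\nu\quad\Longrightarrow\quad\min A(K)\le e. \tag{13}$$

Suppose $\sum_i\max A_i(K)\ge1$ for some $K$, and let $\nu$ be the infimum of such $K$. The closed graph property gives
$$\sum_i\min A_i(\nu)\le1\le\sum_i\max A_i(\nu),$$
so the market clears at $\nu$. Otherwise $\sum_i\min A_i(K)<1$ for all $K$. By (13) each $\min A_i(K)$ is nondecreasing, so the suprema sum to at most one. The policy is therefore feasible.

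**Step 3 (one period).** Add a clock with $T$ periods. It always demands zero effort, so the policy is unchanged. Use the notation of Section B.2. For any feasible efforts, (6) gives $D_j\le e_j$. By (9), $\Psi(\boldsymbol x)-\mathbb E\Psi(\boldsymbol X')\le2$.

Now suppose the market clears at $\nu$ with efforts $e_j$. For $K\le\nu$, let $e'=\min A_j(K)$, so that $e'\le e_j$ by (13). Then
$$D_j(K)=e'+\big(s_j(x_j,e_j)-s_j(x_j,e')\big)\,g_j(K-1)\ \ge\ 0 .$$
Also $D_j(\nu)=e_j$, which is the maximum of $D_j$. The left derivative of $D_j$ at $\nu$ is therefore nonnegative, that is, $\mathbb P\{\theta_j\ge\nu\}\ge\mathbb P\{\eta_j\ge\nu\}$. With $K=\nu$ in (9), this gives $\mathbb P\{M_j=\nu\}\ge\mathbb P\{H\ge\nu\}$. Hence
$$\sum_j\mathbb E\,D_j(M_j)\ \ge\ \mathbb P\{H\ge\nu\}\sum_je_j=\mathbb P\{H\ge\nu\}\ \ge\ \int_0^1R(u)\,du .$$
Inequality (10) uses only (F1) and (9), so it applies here and gives $\mathbb E\Theta\ge\mathbb EH$.

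If the market does not clear, then $\min A_j(K)\le e_j$ for all $K$. In that case $D_j\ge0$ everywhere, and (9) gives the same conclusion. In both cases the policy reduces $\Psi$ by at least one in expectation.

Summing over periods and applying Lemma A.1 with $W=\Psi/2$ gives (3) with $\tau^{\rm M}$ in place of $\tau^{\rm I}$. The extension to concave $f$ is as in Section B.4. □
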